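# Optimal Comparative Testing without a Prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

A tester must pick one of two experts. One has private information about a finite sequence of outcomes, the other has none, and each wants to be picked. We show that the tester gains nothing from knowing how the information and the outcomes are distributed. Take the likelihood-ratio test of Al-Najjar and Weinstein, keep the forecasts confidential, and allow each expert one fair gamble on his final score. If the experts know the distribution and forecast strategically, this single test picks the informed expert exactly as often as the best mechanism designed for that distribution.

We give a formula for this probability. With any number of uninformed experts, the test's error is within a factor $e/(e-1)$ of the optimum. If instead the rival privately observes a noisy signal of the true law, no mechanism is optimal for all distributions. The test's error is then at most a constant times the square root of the optimal error, and no mechanism has a guarantee of better order.

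## 1 Introduction

The literature on testing experts asks whether data can separate a forecaster who knows the process generating them from one who only pretends to. For a forecaster tested alone the answer is largely negative. Foster and Vohra (1998) showed that calibration can be achieved without any knowledge. Sandroni (2003) showed that every finite-horizon test that accepts the truth can be passed in this way. Olszewski and Sandroni (2008) and Shmaya (2008) reached similar conclusions for broad classes of infinite-horizon tests.

One remedy is to give the tester some knowledge of her own, such as a prior (Stewart (2011)) or a restricted class of processes (Pomatto (2021)). Another is to give her a second expert. Al-Najjar and Weinstein (2008), henceforth AW, proposed a reputation-style test that picks the expert whose forecasts assign the higher likelihood to the data. They studied the Bayesian game in which Nature draws the process from a prior and reveals it to one expert. They proved that this expert wins with high probability when the prior is diffuse in enough periods. Feinberg and Stewart (2008), Kavaler and Smorodinsky (2019) and Babichenko (2026) give other conditions under which a comparison succeeds in the long run.

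These results leave open how good a test can be when the tester does not know the prior. Hörner and Onuchic (2026) solve a model in which she does know it. Their optimal judge favors claims that were implausible ex ante, to a degree computed from the underlying distributions. One would expect a tester who cannot do this computation to pay for her ignorance.

We show that she pays nothing. We make two changes to the AW test: forecasts are not shown to the rival, and each expert may take a fair gamble on his final likelihood. Theorem 1 states that this test has the smallest error of any mechanism, for every joint distribution of signals and outcomes and at every finite horizon. The competing mechanisms may depend on the distribution and may use any form of communication. The informed expert may learn the process at the outset or receive signals over time. To our knowledge, no test has previously been shown to be optimal for all priors at once.

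The result assumes that exactly one expert is informed and that he knows the distribution. It also relies on his acting strategically: his optimal forecasts are generally not his beliefs. The proof shows that he can carry out the best tailored test himself, through his forecasts. The requirement that forecasts sum to one turns out to coincide with the constraint that the tailored test imposes on an impostor.

The remaining results measure the optimal error and mark the limits of Theorem 1. When the informed expert learns the process at the outset, the error is controlled by the largest eigenvalue of a matrix built from the prior (Theorem 3). It vanishes with the horizon if and only if two independent draws from the prior are almost surely mutually singular (Theorem 7). With many uninformed experts, even colluding ones, the test is within a factor $e/(e-1)$ of optimal (Theorem 5). If the rival has a noisy signal that the informed expert does not see, a tester without the prior must in general lose a square root, and the test loses no more than that (Theorem 6).

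Section 6 discusses the closest earlier work. It also shows that the gamble can be replaced by a few extra periods at an exponentially small cost, and that confidentiality cannot be dropped.

## 2 Model

Fix a finite set $A$ of outcomes and a horizon $n$. There are two experts, $i=0,1$, exactly one of whom is *informed*. At the start of period $t$ the informed expert privately receives a signal $s_t$ from a finite set $S$. At the end of the period an outcome $a_t$ is publicly observed. Write $s\in S^n$ and $a\in A^n$ for complete sequences, and $s^t,a^t$ for their first $t$ terms. We call $a$ the *path*.

An *environment* is any distribution $\pi$ on $S^n\times A^n$. Signals and outcomes are unaffected by anything the experts or the tester do. The experts know $\pi$ and know which of them is informed. The information structure of AW's Bayesian game, with a finitely supported prior $\mu$ on $\Delta(A^n)$, is the case in which the first signal is the true law $P$ and later signals are constant. General priors are treated in Section 4.1.

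A *mechanism* is any procedure by which the tester exchanges messages with the experts, observes the outcomes, and finally picks one expert. Messages may be public or private, there may be any number of rounds, and everyone may randomize. A strategy of the informed expert specifies his behavior after every sequence of signals, including those of probability zero.

The *error* of a mechanism $M$ is

$$
\operatorname{err}(M,\pi)=\frac12\sum_{i=0,1}\ \inf_{\sigma_i}\ \sup_{\tau}\ \Pr\big(M\text{ does not pick } i\big).
$$

In the $i$th term Expert $i$ is informed and plays $\sigma_i$, and his uninformed rival plays $\tau$. The *optimal error* is

$$
v(\pi)=\inf_M\ \operatorname{err}(M,\pi).
$$

This is what a tester can achieve if she knows $\pi$, can commit, and has the informed expert's full cooperation. If the uninformed expert wants to be picked, he best responds in equilibrium. So no equilibrium of any mechanism has an average error below $v(\pi)$.

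The *reputation test* $R$ is the following mechanism.

1. In each period, before the outcome, each expert $i$ sends the tester a confidential forecast $q_{it}\in\Delta(A)$.
2. After the last period, Expert $i$ has *likelihood* $L_i=\prod_t q_{it}(a_t)$. He confidentially names a distribution on $[0,\infty)$ with mean at most $L_i$.
3. The tester draws a *score* from each named distribution, independently, and picks the expert with the higher score. Ties are broken by a fair coin.

If both experts name the point mass at their likelihood, this is AW's decision rule. The test makes no reference to $\pi$ or $S$, and it uses no forecasts at unrealized histories.

## 3 The Optimality of the Reputation Test

The uninformed expert can always invent signals and behave as if they were real. A *rule* $r$ chooses a fake signal $r_t(a^{t-1})\in S$ for each period as a function of past outcomes. Let $r(a)\in S^n$ be the sequence it produces along $a$. There are finitely many rules. For a lottery $\nu$ over rules, let $\nu(s|a)$ be the probability that $r(a)=s$. Define

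$$
w(\pi)=\max_\nu\ \frac12\sum_{s,s',a}\min\big\{\pi(s,a)\,\nu(s'|a),\ \pi(s',a)\,\nu(s|a)\big\}. \tag{1}
$$

The terms with $s=s'$ show that $w(\pi)>0$.

**Theorem 1** *For every environment $\pi$,*

$$
\operatorname{err}(R,\pi)=v(\pi)=w(\pi).
$$

*The constant-sum game that $R$ induces between the experts has an equilibrium, and in every equilibrium the informed expert is picked with probability $1-v(\pi)$.*

That no mechanism beats $w(\pi)$ follows from a standard imitation argument. The substance of the theorem is that one mechanism attains this bound for all $\pi$ simultaneously.

**Proof:** Write $w=w(\pi)$.

*Step 1: Every mechanism has error at least $w$.* Fix a mechanism, informed strategies $\sigma_0,\sigma_1$, and a lottery $\nu$. Let $T(s,s',a)$ be the probability that Expert 0 is picked when he runs $\sigma_0$ on $s$, Expert 1 runs $\sigma_1$ on $s'$, and the path is $a$.

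When Expert $j$ is uninformed, let him draw $r$ from $\nu$ and run $\sigma_j$ on the fake signals. He can do this in real time, since each fake signal depends only on past outcomes. The two error probabilities then add up to

$$
\sum_{s,s',a}\Big[\pi(s,a)\nu(s'|a)\big(1-T(s,s',a)\big)+\pi(s',a)\nu(s|a)\,T(s,s',a)\Big].
$$

Each term is at least the minimum in (1). Taking $\nu$ to be a maximizer gives the claim.

*Step 2: A lottery over rankings.* A *ranking* $\prec$ specifies a linear order $\prec_a$ on $S^n$ for each path $a$. Put

$$
g_\prec(s,a)=\sum_{s'\prec_a s}\pi(s',a)+\tfrac12\,\pi(s,a).
$$

Consider the finite zero-sum game in which a minimizer chooses a ranking, a maximizer chooses a rule, and the payoff is $\sum_a g_\prec(r(a),a)$. Against a lottery $\nu$ the payoff is

$$
\sum_a\Big[\sum_{s'\prec_a s}\pi(s',a)\nu(s|a)+\tfrac12\sum_s\pi(s,a)\nu(s|a)\Big],
$$

where the first inner sum runs over all pairs with $s'\prec_a s$. Each unordered pair $\{s,s'\}$ contributes one of the two products in (1).

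If $\prec_a$ sorts the sequences by increasing $\pi(s,a)/\nu(s|a)$, with the ratio read as $\infty$ whenever $\nu(s|a)=0$, then

$$
s'\prec_a s\quad\Longrightarrow\quad \pi(s',a)\nu(s|a)\le\pi(s,a)\nu(s'|a). \tag{2}
$$

Every pair then contributes the smaller product, so the minimum payoff against $\nu$ is the expression maximized in (1). The game therefore has value $w$. By the minimax theorem there is a lottery over rankings whose average $g=E[g_\prec]$ satisfies

$$
\sum_a g(r(a),a)\le w\qquad\text{for every rule } r. \tag{3}
$$

*Step 3: Forecasts.* We claim that if $b:S^n\times A^n\to[0,\infty)$ satisfies $\sum_a b(r(a),a)\le1$ for every rule, then the informed expert can forecast so that his likelihood is always at least $b(s,a)$.

Set $W_n=b$ and, working backwards,

$$
W_{t-1}(s^{t-1},a^{t-1})=\max_{s_t}\ \sum_{a_t}W_t(s^t,a^t).
$$

Choosing a maximizer at each history defines a rule $r$ with $W_0=\sum_a b(r(a),a)$. Hence $W_0\le1$. In period $t$, let the expert forecast

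$$
q_t(a_t)=\frac{W_t(s^t,a^t)}{\sum_{a_t'}W_t(s^t,a^{t-1},a_t')},
$$

or anything if the denominator is zero. The denominator is at most $W_{t-1}$, so $W_{t-1}\,q_t(a_t)\ge W_t$. By induction his likelihood after period $t$ is at least $W_t$. This proves the claim.

By (3), the claim applies to $b=g/w$.

*Step 4: The gamble.* After observing $(s,a)$, let the informed expert name the distribution of

$$
B=\frac1w\Big(\sum_{s'\prec_a s}\pi(s',a)+x\,\pi(s,a)\Big),
$$

where $\prec$ is drawn from the lottery of Step 2 and $x$ is independent and uniform on $[0,1]$. Its mean is $g(s,a)/w$, so it is admissible by Step 3.

Fix $a$ and $\prec$. As $s$ varies, the ranges of $wB$ are consecutive intervals starting at 0. The interval belonging to $s$ has length $\pi(s,a)$, which is also the probability of $(s,a)$. Therefore, with $\lambda=w$,

$$
\Pr(\text{the path is } a\text{ and } B\le y)\le\lambda y\qquad\text{for all } a\text{ and all } y\ge0. \tag{4}
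$$

*Step 5: Inequality (4) limits every rival to $\lambda$.* Fix a strategy of the uninformed expert, and let $B'(a)$ be the random score he would obtain on path $a$. He sees neither signals nor forecasts, so $B'(a)$ is independent of the signals, the path and $B$. For each realization of his own randomization, his likelihoods sum to one over paths. Hence $\sum_aE[B'(a)]\le1$, and by (4),

$$
\Pr(\text{his score is at least } B)\le\sum_a\lambda\,E[B'(a)]\le\lambda .
$$

Thus $\operatorname{err}(R,\pi)\le w$. Together with Step 1, this gives the equalities in the theorem.

*Step 6: Equilibrium.* Let $\sigma^*$ be the strategy just constructed, and let $e(\sigma,\tau)$ be the probability that the informed expert loses in $R$. Write $\hat\sigma$ for the imitation of $\sigma$ that uses a fixed maximizer $\nu$ of (1). Since $R$ is symmetric, Step 1 gives $e(\sigma,\hat\sigma)\ge w$ for every $\sigma$. Step 5 gives $e(\sigma^*,\tau)\le w$ for every $\tau$.

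Fix any $\sigma'$. Apply the first inequality to the mixture $(1-\epsilon)\sigma^*+\epsilon\sigma'$, expand, and use the second:

$$
w\le(1-\epsilon)\,w+\epsilon(1-\epsilon)\,e(\sigma',\hat\sigma^*)+\epsilon^2 .
$$

Subtracting $(1-\epsilon)w$, dividing by $\epsilon$ and letting $\epsilon\to0$ gives $e(\sigma',\hat\sigma^*)\ge w$. So $(\sigma^*,\hat\sigma^*)$ is a saddle point, and all equilibria of the constant-sum game have the same payoff. ■

## 4 The Scope of the Result

### 4.1 General Priors and Partial Knowledge

Let $\mu$ be any Borel prior on $\Delta(A^n)$. The informed expert learns $P\sim\mu$ at the outset, and the path is drawn from $P$. Define $\operatorname{err}(M,\mu)$ and $v(\mu)$ as before.

**Corollary 2** *For every $\mu$, the game induced by $R$ has a value, and its value to the uninformed expert is $v(\mu)$.*

**Proof:** Partition $\Delta(A^n)$ into finitely many Borel cells of diameter at most $\delta$ in total variation. Let $\pi^\delta$ be the environment in which the informed expert learns only the cell.

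In any mechanism, a strategy for $\pi^\delta$ is also available under $\mu$. Conversely, a strategy for $\mu$ yields one for $\pi^\delta$: draw $P$ from $\mu$ conditional on the cell, and follow it. This changes the joint law of $P$ and the path by at most $\delta$, so it changes the error against any rival strategy by at most $\delta$. Hence $v(\mu)\le v(\pi^\delta)\le v(\mu)+\delta$.

The equilibrium strategies for $\pi^\delta$, used under $\mu$, hold the uninformed expert to at most $v(\mu)+\delta$ and guarantee him at least $v(\mu)-\delta$. Let $\delta\to0$. ■

Theorem 1 also covers the nested information of AW's Section 4.5. Suppose both experts first observe a common signal $u$ from a finite set, and one of them then learns more. Applying the theorem to each $\pi(\cdot|u)$ shows that $R$ has error $E[v(\pi(\cdot|u))]$. By Step 1, a tester who was told both $\pi$ and $u$ could do no better.

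### 4.2 How Large is the Optimal Error?

Define the symmetric matrix

$$
K(a,b)=\int\sqrt{P(a)P(b)}\,d\mu(P),\qquad a,b\in A^n,
$$

and let $\rho$ be its largest eigenvalue. The matrix is positive semidefinite and has trace one.

**Theorem 3** *For every prior $\mu$, $\ \rho^2/4\le v(\mu)\le\rho/2$.*

**Proof:** Apply the Perron–Frobenius theorem to each irreducible block of $K$ to obtain a strictly positive vector $h$ with $Kh\le\rho h$. Let the informed expert forecast according to

$$
Q_P(a)=\frac{\sqrt{P(a)}\,h(a)}{\sum_b\sqrt{P(b)}\,h(b)} .
$$

For every $a$,

$$
\int_{\{P(a)>0\}}\frac{P(a)}{Q_P(a)}\,d\mu\le\frac{(Kh)(a)}{h(a)}\le\rho. \tag{5}
$$

If his score is uniform on $[0,2Q_P(a)]$, then (4) holds with $\lambda=\rho/2$. Step 5 gives the upper bound.

For the lower bound, let $h$ instead be a nonnegative unit eigenvector for $\rho$. Put $\phi(P)=\rho^{-1/2}\sum_b\sqrt{P(b)}\,h(b)$, so that $\int\phi^2d\mu=1$. Let the impostor draw a fake law from $\phi^2\mu$. Step 1, with integrals in place of sums, gives $v(\mu)\ge\frac12\int\min\{f,f'\}$. Here

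$$
f=P(a)\,\phi(P')^2,\qquad f'=P'(a)\,\phi(P)^2
$$

are probability densities with respect to $\mu\times\mu\times{}$counting measure. We have

$$
\int\sqrt{ff'}=\sum_a\Big(\int\sqrt{P(a)}\,\phi(P)\,d\mu\Big)^2=\frac{\|Kh\|^2}{\rho}=\rho. \tag{6}
$$

By Cauchy–Schwarz, $\rho^2\le\int\min\{f,f'\}\cdot\int\max\{f,f'\}\le2\int\min\{f,f'\}$. ■

AW observe that a single expert's test sees only the average of Nature's lottery over laws. That average is the diagonal of $K$, whereas the optimal comparative error depends on the whole matrix. For example, the uniform prior over deterministic paths and the point mass on the uniform law have the same diagonal. The first has $\rho=|A|^{-n}$ and the second has $\rho=1$.

When periods are independent, the eigenvalue gives the exact rate, and AW's test attains it without either of our changes. In the next result $s$, $a$ and $b$ denote single signals and outcomes.

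**Theorem 4** *Let the pairs $(s_t,a_t)$ be i.i.d. with law $p$. Let $\rho$ be the largest eigenvalue of $K(a,b)=\sum_s\sqrt{p(s,a)p(s,b)}$, and let $v_n$ be the optimal error at horizon $n$. Then $v_n^{1/n}\to\rho$. Even with past forecasts published and no gamble, the informed expert can hold the error of the likelihood comparison to $\rho^n$.*

**Proof:** Take $h>0$ with $Kh\le\rho h$, and let the informed expert forecast $q(a|s)\propto\sqrt{p(s,a)}\,h(a)$. As in (5), the sum of $p(s,a)/q(a|s)$ over the signals with $p(s,a)>0$ is at most $\rho$ for each $a$. The rival's current forecast $q_t'$ is independent of $(s_t,a_t)$. So, given the past, $q_t'(a_t)/q(a_t|s_t)$ has expectation at most $\rho$. The ratio of the rival's likelihood to the informed expert's therefore has expectation at most $\rho^n$, and Markov's inequality bounds the error by $\rho^n$.

For the converse, let $h$ be a nonnegative unit eigenvector for $\rho$. Let the fake signals be i.i.d. with law $\nu(s)=\rho^{-1}\big(\sum_b\sqrt{p(s,b)}\,h(b)\big)^2$. Put $f=p(s,a)\nu(s')$ and $f'=p(s',a)\nu(s)$. Step 1 gives $2v_n\ge\sum\min\{f^{\otimes n},f'^{\otimes n}\}$.

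By the theorem of Chernoff (1952), the $n$th root of this sum tends to $\inf_{0<\gamma<1}\sum f^\gamma f'^{\,1-\gamma}$. The function of $\gamma$ is convex and symmetric about $1/2$. Its value there is $\rho$, as in (6). ■

Suppose, for instance, that each day's coin has bias $(1+d)/2$ or $(1-d)/2$ with equal probability, and that the informed expert is told which. Then $\rho=(1+\sqrt{1-d^2})/2$, so for small $d$ the optimal error decays with exponent about $d^2/4$. The forecast in the proof moves only about halfway from $1/2$ to the truth. A truthful expert facing the constant forecast $1/2$ achieves the exponent

$$
-\log\min_{0\le\gamma\le1}\tfrac12\big[(1+d)^\gamma+(1-d)^\gamma\big]\approx d^2/8 .
$$

In this example, strategic understatement roughly halves the number of periods needed.

### 4.3 Many Experts

Now let one informed expert face $m$ uninformed ones, who may coordinate with each other. The error of a mechanism is defined as before, averaging over the $m+1$ positions of the informed expert. Let $v_m(\pi)$ be the optimal error. The test $R$ picks the expert with the highest score.

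**Theorem 5** *For every $m\ge1$ and every environment $\pi$,*

$$
\operatorname{err}(R,\pi)\le\frac{v_m(\pi)}{1-(1-1/m)^m}\le\frac{e}{e-1}\,v_m(\pi).
$$

The proof, in Appendix A.1, adds one ingredient to that of Theorem 1. The informed expert gives up on those realizations at which he would probably be outranked in any case.

### 4.4 What if the Rival has a Signal of his Own?

Suppose a pair $(P,u)$ is drawn from a finitely supported distribution, and the path is then drawn from $P$. The informed expert sees $P$ but not $u$. His rival sees only $u$. Call this a *noisy environment*, and define its optimal error $v$ as before. The informed expert still knows the true law, but he no longer knows what his rival knows.

**Theorem 6**

(a) *In every noisy environment, an informed expert who forecasts truthfully and declines the gamble loses in $R$ with probability at most $\sqrt{2v}$.*

(b) *For every integer $k\ge2$ there are two noisy environments with the same outcomes and horizon, each with $v\le1/k^2$, such that every mechanism has error at least $1/(2k)$ in one of them.*

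So in this wider class no mechanism is optimal for all priors, and the reputation test has the best possible guarantee up to a constant factor. Taking $u$ constant in part (a) also bounds the cost of truthfulness in the basic Bayesian game. The proof is in Appendix A.2.

## 5 Infinite Horizon

Let $\mu$ be a prior on $\Delta(A^\infty)$, and let $\mu_n$ be the induced prior on $\Delta(A^n)$. AW's diffuseness condition is sufficient for the informed expert to be identified. With confidential forecasts we can give a condition that is necessary and sufficient.

**Theorem 7** *The error of $R$ under $\mu_n$ tends to zero if and only if $P$ and $P'$ are mutually singular for $\mu\times\mu$-almost every $(P,P')$. If this condition fails, every mechanism has positive error, even one that observes the entire infinite path.*

**Proof:** Let $K_n$ and $\rho_n$ be the matrix and eigenvalue for $\mu_n$. Since $K_n$ is positive semidefinite with trace one, $\rho_n^2\le\operatorname{tr}K_n^2\le\rho_n$. Also

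$$
\operatorname{tr}K_n^2=\iint\Big(\sum_{a\in A^n}\sqrt{P(a)P'(a)}\Big)^2d\mu(P)\,d\mu(P').
$$

The inner sum decreases to the Hellinger affinity of $P$ and $P'$, which is zero exactly when they are mutually singular. The first claim follows from bounded convergence, Theorem 3 and Corollary 2.

For the second, let the impostor draw his fake law from $\mu$. The argument of Step 1 bounds the error below by $\frac12\iint(1-\|P-P'\|_{TV})\,d\mu\,d\mu$. This is positive when the condition fails. ■

## 6 Discussion

### 6.1 Why the Prior is not Needed

The number $g(s,a)$ in Step 2 is the probability, under an optimal tailored test, that the path is $a$ and an impostor claiming the signals $s$ wins. The tailored test is designed so that these numbers sum over paths to at most $w$, whatever the impostor claims. After division by $w$, this is the constraint that a forecaster's probabilities sum to at most one. The informed expert can therefore submit the tailored test as his forecast. The gamble then spreads his score so evenly that a unit of likelihood buys his rival the same small chance of winning on every path.

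Hörner and Onuchic (2026) are closest to us. They study a judge, an expert and a quack, with a one-dimensional state and distributions known to the judge. They use the zero-sum game between the judge and the quack to show that the best equilibrium attains the commitment bound. Steps 1 and 2 are a version of that game for finite sequences of signals and outcomes. What we add is that its value is attained by a rule that does not depend on the distributions. The imitation bound is also related to symmetrizability in information theory (Csiszár and Narayan (1988)).

The fair gamble is due to Bell and Cover (1980, 1988), who solved the contest between two investors with the same beliefs. With one informed player, the game induced by $R$ is a General Lotto game with privately known battlefield values. Paarporn, Chandan, Alizadeh and Marden (2019) solve a three-battlefield family of such games.

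Bidding by quantiles to neutralize an uninformed rival recalls Engelbrecht-Wiggans, Milgrom and Weber (1983). The backward induction of Step 3 is the usual superhedging argument, as in Shafer and Vovk (2001). The exponent $-\log\rho$ in Theorem 4 is the order-$1/2$ dependence measure of Lapidoth and Pfister (2016).

### 6.2 The Gamble

Some device for randomizing scores is needed. Let $n=1$, and let the probability of heads be $0.6$ or $0.9$ with equal chances. Without a gamble, a rival who forecasts heads with certainty is picked at least half the time. Yet $v\le\rho/2<1/2$.

Very little randomness suffices, however, and it can be supplied as additional data.

**Proposition 8** *Let the tester append $k$ periods whose outcomes she draws independently and uniformly from $A$. Let her compare the likelihoods of confidential forecasts over all $n+k$ periods, with no gamble. In every environment $\pi$, this test has error at most $v(\pi)+|A|^{-k}$.*

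### 6.3 Confidentiality

In AW's model each expert sees the other's past forecasts. Theorem 4 shows that this does not affect the error exponent when periods are independent. When information is long-lived, it can remove almost all of the test's power.

**Proposition 9** *Let the outcomes be i.i.d. tosses of a coin whose bias $\theta$ is uniform on $[\frac12-d,\frac12+d]$, with $0<d\le\frac14$, and let the informed expert know $\theta$. The error of $R$ tends to zero as $n\to\infty$. If $R$ is modified to publish the forecasts after each period, its error is at least $\frac12-d$ for every $n$.*

Both propositions are proved in Appendix A.3.

## 7 Concluding Remarks: *Knowing the Prior vs. Comparing Experts*

Giving the tester a prior and giving her a second expert have been studied as separate responses to the impossibility of testing. Theorem 1 shows that the second makes the first redundant when the task is to tell an informed expert from an uninformed one. Whatever a tester could do with the prior, including testing each expert against it, the informed expert will do for her in a confidential likelihood contest.

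The theorem concerns who is picked. It does not make the forecasts truthful, and it does not help the tester decide whether anyone is informed. We also do not know whether some prior-free test is exactly optimal with three or more experts.

## A Appendix

### A.1 Proof of Theorem 5

Let $\kappa=1/\big(1-(1-1/m)^m\big)$. Extend each ranking lexicographically to pairs $(s,x)\in S^n\times[0,1]$. Given a ranking and a lottery $\nu$ over rules, let $p=p(s,x,a)$ be the measure of the pairs ranked above $(s,x)$ at $a$, under $\nu(\cdot|a)\times{}$Lebesgue measure. Expectations below are over $(s,a)\sim\pi$ and an independent uniform $x$.

*A lower bound.* Fix $\nu$, and take the ranking that satisfies (2). In any mechanism, let the uninformed experts imitate independently using $\nu$. If Expert $i$ is informed, the signals $s[0],\dots,s[m]$ fed to the strategies and the path $a$ have probability

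$$
\pi(s[i],a)\prod_{j\ne i}\nu(s[j]\,|\,a).
$$

By (2), this is largest for an $i$ whose signals rank highest. So no mechanism has a lower average error than the procedure that attaches an independent uniform number to each expert's signals and picks the highest pair. That procedure has error $E[1-(1-p)^m]$.

By concavity and monotonicity, $1-(1-p)^m\ge\min\{1,mp\}/\kappa$. Therefore

$$
E\big[\min\{1,mp\}\big]\le\kappa\,v_m(\pi). \tag{7}
$$

*Plans.* A *plan* is a ranking together with numbers $z(s,a)\in[0,1]$. The pair $(s,x)$ is *conceded* at $a$ if $x<z(s,a)$, and is *active* otherwise. Let $G(s,x,a)$ be the measure of the active pairs ranked below $(s,x)$ at $a$, under $\pi(\cdot,a)\times{}$Lebesgue measure. Put

$$
g(s,a)=\int_0^1G(s,x,a)\,dx,\qquad c=\sum_{s,a}\pi(s,a)\,z(s,a).
$$

Consider the zero-sum game between a plan and a rule with payoff $c+m\sum_a g(r(a),a)$. By Fubini's theorem, the payoff against $\nu$ is

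$$
E\big[\mathbf 1_{\text{conceded}}+mp\,\mathbf 1_{\text{active}}\big].
$$

Since $p$ is nonincreasing in $x$, some plan uses the ranking in (2) and concedes, up to a null set, exactly when $mp>1$. By (7), its payoff is at most $\kappa v_m(\pi)$.

There are finitely many rules, the set of plans is compact, and the payoff is continuous. The minimax theorem therefore gives a lottery over plans whose averages $\bar c$ and $\bar g$ satisfy

$$
\bar c+m\lambda\le\kappa\,v_m(\pi),\qquad\text{where }\lambda=\max_r\sum_a\bar g(r(a),a).
$$

If $\lambda=0$, then $\bar c=1$ and there is nothing to prove.

*The informed expert's strategy.* By Step 3 he can secure a likelihood of at least $\bar g(s,a)/\lambda$. He names the distribution of $G(s,x,a)/\lambda$, where the plan is drawn from the lottery and $x$ is uniform.

For a fixed plan and path, $G$ is the distribution function of an atomless measure on the active pairs. So the probability that the path is $a$, the pair is active, and the score is at most $y$ does not exceed $\lambda y$.

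By the argument of Step 5, for each rival the probability that the pair is active and that rival's score is at least the informed expert's is at most $\lambda$. This holds however the rivals coordinate. The error is thus at most $\bar c+m\lambda$. ■

### A.2 Proof of Theorem 6

(a) Given $u$, let $P'$ be an independent draw from the conditional law of $P$. Put

$$
\beta=E\sum_a\min\{P(a),P'(a)\}.
$$

The rival can generate $P'$ and use it as his fake signal. The joint law of $(P,P')$ is symmetric, so the argument of Step 1 gives $v\ge\beta/2$.

The truthful expert's score on path $a$ is $P(a)$. Fix $u$ and a strategy of the rival, and let

$$
F_a(y)=\Pr(P(a)>y\mid u),\qquad H_a(y)=\Pr(B'(a)>y\mid u).
$$

As in Step 5, $\sum_a\int H_a^2\le\sum_a\int H_a\le1$. Given $u$, the rival's scores are independent of $P$. The conditional probability that he matches or exceeds the truthful score is therefore

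$$
E\Big[\sum_aP(a)\mathbf 1_{\{B'(a)\ge P(a)\}}\,\Big|\,u\Big]
\le E\Big[\sum_a\min\{P(a),B'(a)\}\,\Big|\,u\Big]
=\sum_a\int F_aH_a
\le\Big(\sum_a\int F_a^2\Big)^{1/2}.
$$

The expectation over $u$ of $\sum_a\int F_a^2$ is $\beta$. By Jensen's inequality the error is at most $\sqrt\beta\le\sqrt{2v}$.

(b) Let $|A|=k$ and $n=2k$. A *line* is a set of $k$ paths that agree outside a single period, called its direction. A line is *early* if its direction is at most $k$, and *late* otherwise.

Draw a uniform path $x$, a uniform early direction and a uniform late direction, independently. Let $\ell$ and $\ell'$ be the resulting early and late lines through $x$. In environment I, the law $P$ is uniform on $\ell$ and the rival sees $\ell'$. In environment II, it is uniform on $\ell'$ and the rival sees $\ell$.

For environment I, use the following mechanism. Each expert names an early line at the outset. If exactly one named line contains the path, its author is picked. Otherwise a fair coin decides. The informed expert names $\ell$.

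Suppose the rival sees $\ell'$, with direction $j$, and names $\ell''$. For $\ell''$ to contain the path, its $j$th coordinate must equal $x_j$, which has conditional probability $1/k$. Given this, $\ell$ has the same direction as $\ell''$ with probability $1/k$. Otherwise the two lines share at most one path, which is realized with probability at most $1/k$. So $\ell''$ contains the path with probability at most $2/k^2$, and the error is at most $1/k^2$. Environment II is symmetric.

Now fix any mechanism and any informed strategies for the two environments. Let Expert 0 run his informed strategy for I on $\ell$, and let Expert 1 run his informed strategy for II on $\ell'$. This profile is feasible in I with Expert 0 informed, and in II with Expert 1 informed. In both cases, given $(\ell,\ell')$, the path is the common point $x$ with probability $1/k$. On that event the mechanism behaves identically in the two cases, so the two error probabilities sum to at least $1/k$.

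The same holds with the experts' labels exchanged. Averaging, the mechanism's errors in I and II sum to at least $1/k$. ■

### A.3 Proofs of Propositions 8 and 9

**Proof of Proposition 8:** Let $J=|A|^k$ and $\lambda=w+1/J$, and write $\pi(a)=\sum_s\pi(s,a)$. By (3), the function

$$
b(s,a)=\frac{g(s,a)+\pi(a)/J}{\lambda}
$$

satisfies the hypothesis of Step 3. So the informed expert can end period $n$ with likelihood at least $b(s,a)$.

Given $(s,a)$, let $\xi$ be the quantile function of the variable $wB$ in Step 4. It is nondecreasing, takes values in $[0,\pi(a)]$, and has integral $g(s,a)$. Number the $J$ continuations of the path. The expert privately draws a uniform $x$ and sets $Y_j=\xi(x+j/J \bmod 1)$.

Each $Y_j$ has the law of $wB$. The arguments fall one in each interval of length $1/J$, so the average of the $Y_j$ is at most $g(s,a)+\pi(a)/J$. The numbers $Y_j/(J\lambda)$ thus sum to at most $b(s,a)$. He can therefore forecast the last $k$ periods so that his total likelihood on continuation $j$ is at least $Y_j/(J\lambda)$.

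By Step 4, the probability that the extended path is $(a,j)$ and his likelihood is at most $y$ does not exceed $J^{-1}\cdot J\lambda y=\lambda y$. Step 5 completes the proof. ■

**Proof of Proposition 9:** Distinct biases give mutually singular laws, so the first claim follows from Theorem 7.

For the second, fix the informed expert's strategy. Let $q_t$ be the conditional expectation of $\theta$ given the public history before period $t$. The rival forecasts $q_t$. At the end he names the uniform distribution on $[0,2L']$, where $L'$ is his likelihood.

Let $\tilde q_t$ be the conditional expectation of $\theta$ given, in addition, the informed expert's period-$t$ forecast. The sequence $q_1,\tilde q_1,q_2,\tilde q_2,\dots$ is a martingale, so

$$
\sum_tE(\tilde q_t-q_t)^2\le\operatorname{Var}\theta=d^2/3 .
$$

Let $\mathbb P$ be the joint law of the forecasts, the outcomes and the informed expert's score $B$. Under $\mathbb P$, heads has conditional probability $\tilde q_t$ in period $t$. Let $\mathbb Q$ have the same conditional laws, except that heads has probability $q_t$.

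Under $\mathbb Q$, the ratio of the informed expert's likelihood to the rival's is a martingale with mean one. Hence $E_{\mathbb Q}[B/L']\le1$, and the rival wins with probability at least $1-E_{\mathbb Q}[B/(2L')]\ge1/2$.

Since $q_t\in[\frac14,\frac34]$, the chain rule for relative entropy gives

$$
D(\mathbb P\,\|\,\mathbb Q)\le\sum_tE\,\frac{(\tilde q_t-q_t)^2}{q_t(1-q_t)}\le\frac{16\,d^2}{9}.
$$

By Pinsker's inequality, $\|\mathbb P-\mathbb Q\|_{TV}\le d$. So under $\mathbb P$ the rival wins with probability at least $\frac12-d$. ■
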